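# The Exponential Cost of Efficient Endowment-Relative Envy-Freeness

Claude

*Autonomous unpublished manuscript*

**Abstract.** An allocation is endowment-relative envy-free (EREF) if no agent envies the bundle of an agent with a larger endowment. We ask how much the richer agents can be promised when the allocation must be both EREF and Pareto optimal. For $n$ agents with additive valuations over indivisible goods, we show that the best guarantee that can be given to every agent is the 1-out-of-$2^{\Theta(n)}$ maximin share. Either requirement alone is compatible with the 1-out-of-$(2n-1)$ share. For every large $n$, we construct an instance in which the richest agent values exponentially many goods and receives none of them in any EREF and Pareto optimal allocation. Conversely, some EREF and Pareto optimal allocation always gives the $i$-th poorest agent her 1-out-of-$10^{6i}$ share, for all $i$ at once. We also show that, with 24 agents and four endowment levels, the two requirements can rule out envy-freeness up to any fixed number of goods.

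## 1 Introduction

People who divide goods rarely start out equally well off. In their study of decentralized fair division, Miller *et al.* [1] give each agent an *endowment* of utility that cannot be traded, and they propose that no agent should envy the bundle of someone with a larger endowment. They call this endowment-relative envy-freeness (EREF). They point out that it can be met by giving everything to the poorest agent, and they look for procedures that combine it with welfare guarantees.

A community that adopts EREF would plausibly want three things from an allocation.

- *Priority for the poor.* The allocation is EREF.
- *Efficiency.* The allocation is Pareto optimal (PO). This matters especially when agents can exchange goods among themselves, since otherwise some group has a reason to trade away from the allocation.
- *A floor for everyone.* Richer agents may envy poorer ones, but an agent who values a great many goods should receive a share of them.

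Any two of these are easy to obtain (Section 2.1). With divisible goods all three are available, since envy-free and efficient allocations exist. With indivisible goods, one might expect the conflict to amount to a rounding error of a few goods per agent. This paper asks how large the conflict is: **how high can the floor be, if the allocation must be EREF and PO?**

### 1.1 Overview of the Model and Contributions

We use the additive model of [1] and measure the floor by maximin shares. An agent's *1-out-of-$d$ share* is the value she can secure by splitting the goods into $d$ bundles and taking the worst one. Let $d^*(n)$ be the least $d$ such that every $n$-agent instance has an EREF and PO allocation giving every agent her 1-out-of-$d$ share. It is not obvious that $d^*(n)$ is finite. Our main result is that

$$2^{n/50}\;\le\; d^*(n)\;\le\; 10^{6n}\qquad\text{for all sufficiently large } n.$$

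The lower bound (Theorem 1) comes from instances with distinct endowments in which the richest agent gets value zero, so it also excludes every multiplicative approximation of the share. The proof uses a group of eleven agents in which EREF and PO together amplify a claim to money by a factor of almost $7/6$. The same group shows that EREF and PO are incompatible with envy-freeness up to any fixed number of goods (Theorem 2). It also follows that adding PO to EREF can cost an unbounded amount of Nash welfare when endowments are small (Corollary 1).

The upper bound (Theorem 3) holds for every $n$ and any number of goods. It is an existence result, obtained by optimizing a welfare function that is built for the instance one agent at a time. When there are only two endowment levels, a simpler argument gives the 1-out-of-$6n$ share (Proposition 4).

### 1.2 Related Work

For additive valuations, PO is compatible with envy-freeness up to one good (EF1) [2, 3] and with its weighted version [4]. Recent work shows that PO is incompatible with EF1 for submodular valuations [5], and with envy-freeness up to any good for positive additive valuations [6]. Those results concern envy-based notions. Share guarantees on their own never conflict with PO, because Pareto improvements preserve them. Boehmer and Kreisel [7] study agents with initial utilities, using envy notions that add the initial utilities to the values being compared.

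**One-directional envy in the literature.** Miller *et al.* [1] prove EREF guarantees for their decentralized rule under restricted or random valuations. The closest other work is by Bu *et al.* [8], who ask for EF1 allocations in which a prioritized class of agents does not envy the rest. They observe that round-robin suffices for additive valuations, and then focus on general valuations. Bredereck *et al.* [9] study the complexity of envy-freeness along the arcs of a directed graph. EREF corresponds to an acyclic graph, where they note that giving everything to a source works.

Competitive equilibria offer a natural route to all three requirements. With strict preferences, an equilibrium in which poorer agents have slightly larger budgets is EREF and PO, and gives everyone the 1-out-of-$(n+1)$ share [10, 11, 12]. However, equilibria with indivisible goods can fail to exist, and such a failure does not tell us whether some other allocation has these properties. We know of no earlier bounds on $d^*(n)$ beyond the trivial $d^*(n)\ge n$.

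## 2 Model and Problem Setup

An instance consists of agents $N=\{1,\dots,n\}$, a set $G$ of $m$ goods, additive valuations $v_i\colon 2^G\to\mathbb R_{\ge0}$, and endowments $0<e_1\le\dots\le e_n$. Agent $i$ is *poorer* than $j$, and $j$ is *richer* than $i$, if $e_i<e_j$. An agent *values* a good if her value for it is positive.

An *allocation* $A=(A_1,\dots,A_n)$ is a partition of $G$. It is PO if no other allocation gives every agent at least as much value and some agent more. Its Nash welfare is $\mathcal{NW}(A)=\sum_i\log(v_i(A_i)+e_i)$.

**Definition 1 (EREF [1]).** An allocation $A$ is EREF if $v_i(A_i)\ge v_i(A_j)$ whenever $e_i<e_j$.

**Definition 2 (EF$r$).** An allocation $A$ is envy-free up to $r$ goods if for all $i,j$ there is a set $S\subseteq A_j$ with $|S|\le r$ and $v_i(A_i)\ge v_i(A_j\setminus S)$.

**Definition 3 (1-out-of-$d$ maximin share [10]).** We write

$$\mathrm{MMS}_i^d=\max_{(Z_1,\dots,Z_d)}\ \min_t\, v_i(Z_t),$$

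where the maximum is over partitions of $G$ into $d$ possibly empty bundles.

### 2.1 Any Two Requirements Are Compatible

Let agents $1,\dots,n$ in turn take all remaining goods that they value, and assign the rest arbitrarily. The result is EREF and PO.

Next, consider round-robin, in which the agents repeatedly pick one favorite remaining good in the order $1,\dots,n$. The result is EF1, and nobody envies a later agent, so it is EREF [2, 8]. It also gives each agent $i$ at least $\mathrm{MMS}_i^{2n-1}$, by a standard argument. After one suitable good is deleted from each other bundle, the remaining goods are worth at most $n\,v_i(A_i)$ to her. They include $n$ intact parts of any partition into $2n-1$ parts.

Finally, applying Pareto improvements to the round-robin allocation yields a PO allocation with the same share guarantee. These improvements may destroy EREF.

## 3 Fairness Trade-offs

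In this section we show that EREF and PO together can leave the richest agent with nothing. As motivation, we first consider the decentralized solution of [1], which is PO and gives each good $g$ to an agent maximizing $v_i(g)/e_i$. The following variant of an example of Freeman *et al.* [13] shows that no adjustment of its weights meets all three requirements.

**Example 1 (Reweighting the decentralized solution gives no floor).** Let $e_1<e_2$. There are $q$ small goods worth $1$ to both agents, and one large good worth $2q$ to agent 1 and $3q$ to agent 2. EREF requires that agent 1 get the large good. Suppose each good goes to an agent maximizing $v_i(g)/c_i$, for some $c_1,c_2>0$. Then $2/c_1\ge3/c_2$, so $1/c_1>1/c_2$ and agent 1 gets every good.

In this example, giving the small goods to agent 2 is still PO. Ruling out *all* PO allocations takes more work.

### 3.1 A Group That Amplifies Claims

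Our instances contain many identical goods called *coins*. For an integer $s\ge2$, a *gadget of scale $s$* has eleven agents and the eight goods in Table 1. The prices $p$ serve only to define valuations, and we extend them additively to bundles.

| Good | $\mathsf a$ | $\mathsf b$ | $\mathsf c$ | $\mathsf d$ | $\mathsf e$ | $\mathsf f$ |
|---|---|---|---|---|---|---|
| Copies | 2 | 1 | 1 | 1 | 1 | 2 |
| Price $p$ | 3 | 1 | 4 | 1 | 4 | 6 |
| $v_P$ | 6 | 2 | 8 | 0 | 6 | 9 |
| $v_Q$ | 4 | 2 | 0 | 2 | 0 | 7 |

*Table 1. The goods of a gadget.*

The agents are as follows.

- The *observer* has value $1$ for each coin and $(s-1)p(g)$ for each good $g$ of the gadget. She values nothing else.
- The *traders* $P$ and $Q$ have the values in Table 1. They value nothing else, not even coins.
- Each of the eight goods $g$ has its own *dealer*, who has value $1$ for each coin, $s\,p(g)$ for $g$, and $0$ for the other seven goods.

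The observer is poorer than $P$, who is poorer than $Q$, who is poorer than all the dealers. No agent outside the gadget values its goods.

**Lemma 1.** *Let $A$ be EREF and PO. Suppose that each dealer of a gadget of scale $s$ holds either her own good or at least $6s$ coins. Then the observer holds none of the gadget's goods, some trader holds goods of the gadget of total price at least $7$, and the observer holds at least $7(s-1)$ coins.*

*Proof.* We proceed in four steps.

*1. Locating the goods.* Each good $g$ of the gadget is held by its dealer or by a trader who values it. Otherwise its dealer has at least $6s$ coins and could buy $g$. She would pay $(s-1)p(g)$ coins if the holder is the observer, and one coin if the holder has value $0$ for $g$. The dealer would gain and the holder would not lose, contradicting PO.

Let $B_P$ and $B_Q$ be the sets of the gadget's goods held by the traders. Suppose for contradiction that each has price at most $6$.

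*2. Listing the possible bundles.* Neither trader holds two copies of $\mathsf f$. So if a trader holds no copy, some copy is with its dealer, who is richer than she is. By EREF, $v_P(B_P)\ge9$ and $v_Q(B_Q)\ge7$ in all cases.

The bundles of price at most $6$ that consist of two or more goods valued by $P$ are $\mathsf{aa},\mathsf{ab},\mathsf{bc},\mathsf{be}$. They are worth $12,8,10,8$ to her. For $Q$ the corresponding bundles are $\mathsf{aa},\mathsf{ab},\mathsf{ad},\mathsf{bd},\mathsf{abd}$, worth $8,6,6,4,8$. Hence

$$B_P\in\{\mathsf f,\mathsf{bc},\mathsf{aa}\},\qquad B_Q\in\{\mathsf f,\mathsf{aa},\mathsf{abd}\}.$$

The pairs $(\mathsf{bc},\mathsf{abd})$, $(\mathsf{aa},\mathsf{aa})$ and $(\mathsf{aa},\mathsf{abd})$ need more copies than exist. The pair $(\mathsf{bc},\mathsf{aa})$ violates EREF, since $P$ has value $10$ for her own bundle and $12$ for that of $Q$. Five pairs remain.

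*3. Improving each remaining pair.* Table 2 lists a replacement for each. The replacement has no larger total price, is at least as good for both traders, and is better for at least one.

| $(B_P,B_Q)$ | Values | Price | Replacement | Values | Price |
|---|---|---|---|---|---|
| $(\mathsf f,\mathsf f)$ | $(9,7)$ | 12 | $(\mathsf{bc},\mathsf{aa})$ | $(10,8)$ | 11 |
| $(\mathsf f,\mathsf{aa})$ | $(9,8)$ | 12 | $(\mathsf{bc},\mathsf{aa})$ | $(10,8)$ | 11 |
| $(\mathsf f,\mathsf{abd})$ | $(9,8)$ | 11 | $(\mathsf{bc},\mathsf{aa})$ | $(10,8)$ | 11 |
| $(\mathsf{bc},\mathsf f)$ | $(10,7)$ | 11 | $(\mathsf{bc},\mathsf{aa})$ | $(10,8)$ | 11 |
| $(\mathsf{aa},\mathsf f)$ | $(12,7)$ | 12 | $(\mathsf{ae},\mathsf{abd})$ | $(12,8)$ | 12 |

*Table 2. Pareto improvements for the traders.*

We carry out the replacement through the dealers. Each good $g$ that the traders release goes to its dealer, who pays $s\,p(g)\le6s$ coins into a pot. She can do so because she did not hold $g$. Each good $g$ that the traders newly need comes from its dealer, who takes $s\,p(g)$ coins from the pot. The pot suffices because the total price does not rise, and any surplus goes to the observer. Every dealer is indifferent, so this is a Pareto improvement, a contradiction.

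*4. Compensating the observer.* So some trader holds goods of price at least $7$. By EREF, the observer's bundle is worth at least $7(s-1)$ to her. By step 1, all of this value comes from coins. ∎

### 3.2 The Richest Agent Can Get Nothing

We now chain gadgets together, so that the dealers of each gadget must not envy the observer of the previous one.

**Theorem 1.** *For every sufficiently large $n$, there is an $n$-agent instance with distinct endowments in which agent $n$ has value $1$ for each of at least $2^{n/50}$ goods, yet $v_n(A_n)=0$ in every EREF and PO allocation $A$. In particular, $d^*(n)\ge2^{n/50}$.*

*Proof.* Let $K=\lfloor(n-2)/11\rfloor$. Define

$$s_1=13,\qquad s_{k+1}=\lfloor7(s_k-1)/6\rfloor .$$

Then $s_{k+1}\ge(7s_k-12)/6$, that is, $s_{k+1}-12\ge\frac76(s_k-12)$. Hence $s_{K+1}\ge12+(7/6)^K$.

The instance has $K$ gadgets, of scales $s_1,\dots,s_K$. It also has $M$ coins and $T$ identical *tokens*, where

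$$M=6s_{K+1}-1,\qquad T=\Bigl\lfloor\frac{M}{79n}\Bigr\rfloor-1 .$$

Since $(7/6)^{1/11}>2^{1/50}$, we have $T\ge2^{n/50}$ for large $n$. From poorest to richest, the agents are:

1. agent 1, who has value $1$ for each coin and $79$ for each token;
2. $n-2-11K$ agents who have value $1$ for each coin;
3. the agents of gadget $K$, then those of gadget $K-1$, and so on down to gadget 1;
4. agent $n$, who has value $1$ for each token.

The dealers of gadget 1 also have value $78=6s_1$ for each token. All values not yet specified are $0$.

Let $A$ be EREF and PO. Some agent holds at least $M/n$ coins and agent 1 envies nobody, so $v_1(A_1)\ge M/n$. Tokens account for at most $79T\le M/n-79$ of this, so agent 1 holds at least $79$ coins. It follows that no dealer of gadget 1 holds a token, since selling it to agent 1 for $78$ coins would be a Pareto improvement.

Suppose agent $n$ holds a token. By EREF, each dealer of gadget 1 has value at least $6s_1$. She has no token, so she holds her own good or at least $6s_1$ coins. Thus gadget 1 satisfies the hypothesis of Lemma 1.

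If gadget $k$ satisfies this hypothesis, its observer holds at least $7(s_k-1)\ge6s_{k+1}$ coins. For $k<K$, the dealers of gadget $k+1$ are poorer than this observer, and each values only coins and her own good. By EREF, gadget $k+1$ then satisfies the hypothesis too.

By induction, the observer of gadget $K$ holds at least $6s_{K+1}>M$ coins, which is impossible. So agent $n$ holds no token. ∎

Exponentially many goods are necessary for such a bound, since the 1-out-of-$d$ share is zero when $m<d$.

Zero values are not essential. Replace every zero value of a good by the same $\varepsilon\in(0,1/m)$. The old value of a bundle is the integer part of its new value, so EREF in the new instance implies EREF in the old one. Every exchange used above remains a Pareto improvement, because the only one involving a changed value pays a coin for a good worth $\varepsilon$ to its holder. So agent $n$ still receives no token.

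### 3.3 Consequences for Envy and Nash Welfare

If the floor is stated in terms of envy, one gadget is enough. The next two results are proved in Appendix A.

**Theorem 2.** *For every integer $r\ge1$, there is an instance with 24 agents and four distinct endowments in which no allocation is EREF, PO and EF$r$.*

A Pareto improvement always raises Nash welfare. Nevertheless, among EREF allocations, the PO ones can all be far worse than round-robin.

**Corollary 1.** *For every sufficiently large $n$ and every $C>0$, there is an $n$-agent instance in which some EREF and EF1 allocation has nonnegative Nash welfare, while every EREF and PO allocation has Nash welfare below $-C$.*

## 4 Share Guarantees

In this section we show that the loss is never worse than exponential.

**Theorem 3.** *Every instance has a PO allocation $A$ such that, for every agent $i$,*

$$v_i(A_i)\ge v_i(A_{i+1}\cup\dots\cup A_n)\qquad\text{and}\qquad v_i(A_i)\ge\mathrm{MMS}_i^{10^{6i}} .$$

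*In particular, $A$ is EREF, and $d^*(n)\le10^{6n}$.*

The first property is much stronger than EREF. With identical goods, it leaves agent $n$ at most a $2^{-(n-1)}$ fraction of them. By Theorem 1, once PO is required, EREF alone has the same worst-case cost, up to the base of the exponent.

### 4.1 Building a Welfare Function

A *partial allocation* $Y$ is a tuple of $n$ disjoint bundles. We write $Y-B$ for the result of deleting the goods in $B$ from every bundle.

Each agent will receive a weight $w_i>0$ and an artificial endowment $\beta_i\ge0$. Garg *et al.* [14] use artificial endowments in a different way to approximate Nash welfare. The *shortfall* of agent $i$ is

$$x_i(Y)=\frac{w_i\beta_i}{\beta_i+v_i(Y_i)}\in[0,w_i],$$

with $x_i\equiv0$ if $\beta_i=0$. We will minimize a modified sum of shortfalls, with geometrically decreasing weights.

We choose $\beta_i$ as the value of the best bundle that agent $i$ could take from the earlier agents at little cost to them. If the goods that eventually go to later agents form such a bundle, she will not envy them. The difficulty is that agent $i$'s arrival can move the optimum far away, and goods that were costly to take may then become cheap.

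To control this, we *pin* the earlier agents whose shortfalls are large. The *term* of agent $l$ in the objective is $x_l$ until she is pinned at a value $z_l$. From then on it is $x_l+\frac12|x_l-z_l|$. Sharpening a minimum with a distance penalty is familiar from Ekeland's variational principle [15]. We will use the following fact repeatedly:

$$\text{when } x_l \text{ changes by } \delta, \text{ the term of } l \text{ changes by between } \tfrac12\delta \text{ and } \tfrac32\delta. \tag{1}$$

**Algorithm 1 (Construction of the objective).** Start with $\Phi_0=0$, $w_0=1000$, and no agent pinned. For stages $i=1,\dots,n$:

1. Let $X^i$ be a partial allocation that minimizes $\Phi_{i-1}$ and gives nothing to agents $i,\dots,n$.
2. List the unpinned agents $l<i$ in nonincreasing order of $x_l(X^i)$. Let $S_q$ be the sum of these shortfalls with the first $q$ omitted. Take the least $q\ge0$ such that
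$$S_q\le\frac1{20}\cdot\frac{w_{i-1}}{1000\cdot401^q},\qquad\text{and set}\qquad w_i=\frac{w_{i-1}}{1000\cdot401^q}.$$
3. Pin the first $q$ agents of the list, each at $z_l=x_l(X^i)$. Let $\Psi_i$ be the sum of the resulting terms of agents $1,\dots,i-1$.
4. Call $B\subseteq G$ *$i$-affordable* if $\Psi_i(X^i-B)\le\Psi_i(X^i)+w_i/10$. Let $\beta_i$ be the maximum of $v_i(B)$ over $i$-affordable sets.
5. Set $\Phi_i=\Psi_i+x_i$.

Among the allocations minimizing $\Phi_n$, return one, $A$, that maximizes $\sum_l v_l(A_l)$.

The number $q$ exists because $S_q=0$ when the whole list is omitted, and $\beta_i$ exists because the empty set is affordable. By (1), $\Phi_n$ is nonincreasing in each agent's value. Hence $A$ is PO, and $A$ also minimizes $\Phi_n$ over partial allocations.

### 4.2 Fairness Guarantees for the Construction

Write $\sigma_i=\sum_{j>i}w_j$ and $L_i=\bigcup_{j>i}A_j$. We need three propositions, which are proved in Appendix B.

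The first says that step 2 finds a gap between large and small shortfalls. One stage may lower the weight a great deal, but each factor of $401$ is charged to a newly pinned agent. This is why the total decrease is only exponential.

**Proposition 1.** *For every $i$:*

*(a) $w_1=1$, $\ w_i\ge10^{-6(i-1)}$, and $\sigma_i\le w_i/999$.*

*(b) Each agent $l$ pinned at stage $i$ has $z_l\ge20w_i$. The agents $l<i$ who are unpinned after stage $i$ have total shortfall at most $w_i/20$ at $X^i$.*

The second says that later stages do not undo earlier ones.

**Proposition 2.** *For every $i$:*

*(a) $v_i(A_i)\ge\beta_i/2$.*

*(b) If $l$ is pinned at or before stage $i$, then $x_l(A)\ge16w_i$ and $x_l(X^i)\le2x_l(A)$.*

The third says that earlier agents have little to gain from the goods of later agents.

**Proposition 3.** *Let $I\subseteq\{1,\dots,i\}$ be a set of agents with $\beta_l>0$, and let $(B_l)_{l\in I}$ be disjoint subsets of $L_i$. Put $t_l=v_l(B_l)/(\beta_l+v_l(A_l))$. Then*

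$$\sum_{l\in I}x_l(A)\,\frac{t_l}{1+t_l}\le3\sigma_i .$$

The main step is to carry this last statement from the final allocation $A$ back to $X^i$.

**Lemma 2.** *For every $i$, the set $L_i$ is $i$-affordable. In particular, $v_i(L_i)\le\beta_i$.*

*Proof.* We use induction on $i$. For $l<i$, let $B_l=X^i_l\cap L_i$. We bound the increase in $\Psi_i$ when each agent $l<i$ loses $B_l$ from $X^i_l$. Here "pinned" means pinned at or before stage $i$.

*1. Unpinned agents.* If $\beta_l=0$, her shortfall does not change. Otherwise, $B_l\subseteq L_i\subseteq L_l$, so $v_l(B_l)\le\beta_l$ by induction. Her shortfall is multiplied by

$$1+\frac{v_l(B_l)}{\beta_l+v_l(X^i_l\setminus B_l)}\le2 .$$

By Proposition 1(b), these agents contribute an increase of at most $w_i/20$.

*2. Pinned agents.* These agents have $z_l>0$, and hence $\beta_l>0$. Apply Proposition 3 to them and to their sets $B_l$. Since $x_l(A)\ge16w_i$, we get $t_l/(1+t_l)\le3\sigma_i/(16w_i)<1/6$, so $t_l<1/5$.

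By Proposition 2(b), the fraction of $\beta_l+v_l(X^i_l)$ that agent $l$ loses is

$$\rho_l=\frac{v_l(B_l)}{\beta_l+v_l(X^i_l)}=t_l\,\frac{x_l(X^i)}{x_l(A)}\le2t_l .$$

Her shortfall therefore rises by

$$x_l(X^i)\,\frac{\rho_l}{1-\rho_l}\;\le\;2x_l(A)\,\frac{2t_l}{1-2t_l}\;\le\;8x_l(A)\,\frac{t_l}{1+t_l},$$

where the last inequality uses $t_l\le1/5$. By (1) and Proposition 3, the pinned agents contribute at most $\frac32\cdot8\cdot3\sigma_i=36\sigma_i\le w_i/20$.

The total increase is at most $w_i/10$, as required. ∎

*Proof (Theorem 3).* We have seen that the allocation $A$ returned by Algorithm 1 is PO. Fix an agent $i$.

*1. Showing that $v_i(A_i)\ge v_i(L_i)$.* Suppose not. By Proposition 2(a) and Lemma 2,

$$\beta_i/2\le v_i(A_i)<v_i(L_i)\le\beta_i .$$

Thus $\beta_i>0$ and $x_i(A)>w_i/2$. Apply Proposition 3 with $I=\{i\}$ and $B_i=L_i$. We have $t_i>v_i(A_i)/(\beta_i+v_i(A_i))\ge1/3$, so $t_i/(1+t_i)>1/4$. This gives $w_i/8<3\sigma_i$, contradicting Proposition 1(a).

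*2. Showing the share guarantee.* Let $\mu=\mathrm{MMS}_i^{10^{6i}}$ and $D=10^{6i}/2$. Merging the parts of a maximin partition in pairs gives disjoint sets $Z_1,\dots,Z_D$, each worth at least $2\mu$ to agent $i$.

The shortfall of an agent $l<i$ is a convex function of her value, with range in $[0,w_l]$. So losing a fraction $\theta$ of her value raises her shortfall by at most $\theta w_l$. The sets $Z_t$ are disjoint, so the fractions of $v_l(X^i_l)$ that they contain sum to at most $1$. (If $v_l(X^i_l)=0$, she loses nothing.) By (1),

$$\sum_{t=1}^D\bigl(\Psi_i(X^i-Z_t)-\Psi_i(X^i)\bigr)\le\frac32\sum_{l<i}w_l\le2 .$$

Some summand is therefore at most $2/D=4\cdot10^{-6i}\le w_i/10$. The corresponding set $Z_t$ is $i$-affordable, so $\beta_i\ge2\mu$. Proposition 2(a) now gives $v_i(A_i)\ge\mu$. ∎

### 4.3 Two Endowment Levels Cost Only a Constant Factor

The instances of Theorem 1 use a long hierarchy of endowments. In the two-class setting of Bu *et al.* [8], a linear value of $d$ suffices. The proof is in Appendix B.

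**Proposition 4.** *Every instance with at most two distinct endowments has an EREF and PO allocation that gives each agent $i$ at least $\mathrm{MMS}_i^{6n}$.*

## 5 Conclusion

For additive valuations, EREF and Pareto optimality are each compatible with the 1-out-of-$(2n-1)$ maximin share. Together they allow the 1-out-of-$2^{\Theta(n)}$ share and no better in the worst case. The lower bound concerns which allocations exist, so it applies to centralized and decentralized procedures alike.

Several questions remain. We have not determined the base of the exponent, and Algorithm 1 is not a polynomial-time procedure. We do not know how the best share depends on the number of endowment levels when there are more than two but far fewer than $n$. We also do not know the least number of agents for which EREF and PO conflict with EF1.

## A Proofs from Section 3

### A.1 Proof of Theorem 2

Take one gadget of scale $s=155+44r$ and $M=22(6s+r)$ coins. Add 13 agents who have value $1$ for each coin and value nothing else. Give these agents and the eight dealers a common endowment. There are then 24 agents and four distinct endowments. Exactly 22 agents value coins, namely all but the traders.

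Suppose $A$ is EREF, PO and EF$r$. By PO, these 22 agents hold all the coins, so one of them holds at least $6s+r$. By EF$r$, every dealer has value at least $6s$, so she holds her own good or at least $6s$ coins.

By Lemma 1, the observer holds at least $7s-7$ coins. By EF$r$ again, each of the 22 agents has value at least $7s-7-r$.

The gadget's goods have total price $28$. By Lemma 1, the traders hold goods of price at least $7$, and the observer holds none. So the values of the 22 agents sum to at most $M+21s$. Hence

$$22(7s-7-r)\le22(6s+r)+21s .$$

This says that $s\le154+44r$, a contradiction. ∎

### A.2 Proof of Corollary 1

Take the instance of Theorem 1, with $n$ large enough that $M,T\ge n$. Only the order of the endowments matters there, so we may set $e_i=i\delta$ for any $\delta\in(0,1)$.

Round-robin is EREF and EF1. In its first round, every agent picks a good that she values. Indeed, coins and tokens cannot run out in that round. Each trader values at least six goods of her gadget, and at most two earlier agents value any of them. Values are integers, so every agent gets value at least $1$, and the Nash welfare is nonnegative.

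In an EREF and PO allocation, agent $n$ gets value $0$. The Nash welfare is then at most $\log(n\delta)+\sum_{i<n}\log(v_i(G)+n)$, which tends to $-\infty$ as $\delta\to0$. ∎

## B Proofs from Section 4

### B.1 Proof of Proposition 1

(a) At stage 1 the list is empty, so $q=0$ and $w_1=1$. We always have $w_{j+1}\le w_j/1000$, which gives $\sigma_i\le w_i/999$. Each agent is pinned at most once, so the values of $q$ in stages $1,\dots,i$ sum to at most $i-1$. Hence $w_i\ge(1000\cdot401)^{-(i-1)}\ge10^{-6(i-1)}$.

(b) The unpinned agents have total shortfall $S_q\le w_i/20$ by the choice of $q$. If $q\ge1$, minimality gives $S_{q-1}>401w_i/20$. The smallest newly pinned shortfall is then $S_{q-1}-S_q>20w_i$. ∎

### B.2 Proof of Proposition 2

Let $\varphi_i$ be the minimum of $\Phi_i$ over partial allocations. Pointwise, we have

$$\Phi_0\le\Psi_1\le\Phi_1\le\dots\le\Psi_n\le\Phi_n .$$

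The penalties added at stage $i$ vanish at $X^i$, so $\min\Psi_i=\Psi_i(X^i)=\varphi_{i-1}$. It follows that

$$\varphi_i\le\Phi_i(X^i)\le\varphi_{i-1}+w_i. \tag{2}$$

(a) We may assume $\beta_i>0$. Let $B$ be an $i$-affordable set with $v_i(B)=\beta_i$. Starting from $X^i-B$ and giving $B$ to agent $i$ shows that $\varphi_i\le\varphi_{i-1}+w_i/10+w_i/2$. Using (2) for the later stages,

$$\varphi_{i-1}+x_i(A)\le\Phi_i(A)\le\varphi_n\le\varphi_i+\sigma_i\le\varphi_{i-1}+\tfrac35w_i+\sigma_i .$$

So $x_i(A)\le\frac23w_i$, which is equivalent to $v_i(A_i)\ge\beta_i/2$.

(b) Suppose $l$ is pinned at stage $k\le i$. Let $Y$ be any of $X^{k+1},\dots,X^n,A$. Then $Y$ minimizes $\Phi_j$ for some $j\ge k$, and by (2),

$$\varphi_{k-1}+\tfrac12|x_l(Y)-z_l|\le\Psi_k(Y)\le\varphi_j\le\varphi_{k-1}+2w_k .$$

Thus $|x_l(Y)-z_l|\le4w_k\le z_l/5$, by Proposition 1(b). This also holds for $Y=X^k$, where the difference is zero. So both $x_l(X^i)$ and $x_l(A)$ lie in $[\frac45z_l,\frac65z_l]$. The claims follow, since $z_l\ge20w_k\ge20w_i$. ∎

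### B.3 Proof of Proposition 3

Starting from $A$, empty the bundles of all agents $j>i$, and add $B_l$ to the bundle of each $l\in I$. The shortfall of each $j>i$ rises by at most $w_j$. The shortfall of each $l\in I$ is divided by $1+t_l$. By (1), $\Phi_n$ changes by at most

$$\frac32\sigma_i-\frac12\sum_{l\in I}x_l(A)\,\frac{t_l}{1+t_l}.$$

This quantity is nonnegative, because $A$ minimizes $\Phi_n$ over partial allocations. ∎

### B.4 Proof of Proposition 4

Call the agents with the smallest endowment *poor* and the others *rich*. Let $\mu_i=\mathrm{MMS}_i^{6n}$. Choose $\varepsilon>0$ so that any two distinct values of bundles for the same agent differ by at least $\varepsilon$. Define

$$F(A)=\sum_{i\text{ poor}}2\ln\bigl(v_i(A_i)+\varepsilon\bigr)+\sum_{j\text{ rich},\ \mu_j>0}\min\Bigl\{1,\frac{v_j(A_j)}{2\mu_j}\Bigr\}.$$

Since $F$ is nondecreasing in every agent's value, it has a PO maximizer $A$.

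Suppose a poor agent $i$ envies a rich agent $j$. Then $v_i(A_j)\ge v_i(A_i)+\varepsilon$, so moving $A_j$ to $i$ raises $F$ by at least $2\ln2-1>0$. Hence $A$ is EREF.

Now suppose $v_i(A_i)<\mu_i$ for some $i$, so that $v_i(A_i)+\varepsilon\le\mu_i$. For a set $Z$, let $\theta_l(Z)=v_l(A_l\cap Z)/v_l(A_l)$, or $0$ if $v_l(A_l)=0$. By averaging, some part $Z$ of agent $i$'s maximin partition has $\sum_l\theta_l(Z)\le1/6$. Move all of $Z$ to agent $i$.

The summand of a poor agent $l\ne i$ falls by at most $-2\ln(1-\theta_l(Z))\le\frac{12}5\theta_l(Z)$. That of a rich agent $l\neq i$ falls by at most $\theta_l(Z)$. The total loss is therefore at most $2/5$.

Agent $i$'s value rises by at least $\mu_i-v_i(A_i)/6\ge\frac56\mu_i$. Her summand rises by at least $2\ln\frac{11}6$ if she is poor, and by at least $\frac5{12}$ if she is rich. Both exceed $2/5$, contradicting the choice of $A$. ∎
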